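# A nearly square-root convergence rate for scheduled SOR on preconditioned sparse positive definite systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The square-root acceleration of successive overrelaxation (SOR) is classically tied to special structure, such as a block two-by-two form. We show that a very simple change of variables can replace this structure. Let $W$ be real symmetric positive definite of order $n\ge4(d+1)^2$, with unit diagonal, at most $d$ off-diagonal nonzeros per row, and condition number at most $\kappa$. From the sparsity pattern and $\kappa$ alone we construct a zero-one block triangular matrix $S$, one parameter $\omega\in(1,2)$, and a periodic ordering with repetitions. With these choices, point SOR on $S^{\mathrm T}WS$ halves the energy norm of the error at the cost of $\sqrt\kappa\exp(C_d(\log\kappa)^{3/4})$ sweeps. No unknown is added, no momentum is used, and no relaxation increases the error. A bound of the same form holds with $S=I$ and complex parameters in the disc $|1-\omega|\le1$, provided that entries bounded away from zero link the unknowns into components of size at least $4d$. The constants are very large, so the results are theoretical.

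**KEYWORDS:** SOR method, ordering, complex relaxation parameter, square-root acceleration

**MSC2010:** 65F10

## INTRODUCTION

We consider the linear system
$$Wx=f,\tag{1}$$
where $W=(w_{ab})$ is Hermitian positive definite of order $n$. Our standing assumptions are that $W$ has unit diagonal, at most $d\ge1$ nonzero off-diagonal entries in each row, and spectral condition number at most $\kappa$, where $\kappa\ge3$.

Such systems are the inner problems of splitting methods for complex symmetric matrices $W+iT$. Xie and Ma [1], following Liang and Zhang [2], sweep over the real block two-by-two form of this matrix, forwards with a parameter $\omega$ and backwards with a parameter $\tau$. They observed that the second parameter does not improve the optimal convergence factor. The reason is that two consecutive relaxations of one block amount to a single one, with parameter $1-(1-\omega)(1-\tau)$. The main reduction in their iteration counts comes from multiplying the system by the constant matrix $\left(\begin{smallmatrix}I&I\\-I&I\end{smallmatrix}\right)$. This suggests a more basic question. Can a constant transformation and a suitable ordering accelerate relaxation when there is no two-block structure and no exact block solve?

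For consistently ordered matrices, Young [3] showed that overrelaxation reduces the number of sweeps from order $\kappa$ to order $\sqrt\kappa$. Related results hold for Stieltjes matrices [4], and for two subspaces or two blocks [5, 6]. For general matrices, the standard bounds for cyclic and random orderings are linear in $\kappa$ [7, 8]. The square-root rate can be recovered by storing a second iterate or doubling the number of unknowns [9]. It can also be recovered by long Chebyshev steps, which may increase the error on the way (see the survey in Ref. 10).

We use neither extra unknowns nor steps that increase the error. Put
$$N_C(\kappa)=\sqrt\kappa\,\exp\!\big(C(\log\kappa)^{3/4}\big),$$
which is $\kappa^{1/2+o(1)}$ for fixed $C$. The main result, Theorem 2, covers every real $W$ as above with $n\ge4(d+1)^2$. After a zero-one change of variables, point SOR with a constant $\omega\in(1,2)$ and a predetermined ordering with repetitions halves the error at the cost of $N_C(\kappa)$ sweeps. Here $C$ depends only on $d$. Theorem 3 removes the change of variables under connectivity assumptions, using either complex parameters or an arithmetic condition on the entries. Example 2 shows that some such assumption or modification is needed.

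Several ideas are adapted from quantum algorithms and control: spectral gap amplification [11], singular value transformation [12], nested variable-time amplification [13], and Fourier synthesis by conjugation [14]. The algorithms in Refs. 11–13 use auxiliary registers. Here a fixed fraction of the original unknowns has to serve as the work space for all the others.

## THE SCHEDULED SOR ITERATIVE METHOD

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal H$ be $\mathbb F^n$ with the energy inner product $\langle x,y\rangle=y^{\mathrm H}Wx$. Norms, adjoints and orthogonality in $\mathcal H$ refer to this inner product. The coordinate vectors $e_a$ have norm one. Since $\lambda_{\max}(W)\ge1$, we have $\lambda_{\min}(W)\ge1/\kappa$, and hence
$$\sum_a|\langle v,e_a\rangle|^2=v^{\mathrm H}W^2v\ge\|v\|^2/\kappa .\tag{2}$$
Define
$$E_{ab}v=\langle v,e_b\rangle e_a,\qquad P_a=E_{aa},\qquad J_{ab}=E_{ab}-E_{ba}.$$
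Then $E_{ab}^*=E_{ba}$ and $E_{ab}E_{ck}=w_{bc}E_{ak}$. The operator $J_{ab}$ is skew-adjoint and has norm at most 2.

A relaxation along a vector $s$ is the update
$$x\leftarrow x+\omega\,\frac{s^{\mathrm H}(f-Wx)}{s^{\mathrm H}Ws}\,s .\tag{3}$$
It multiplies the error by $I-\omega P$, where $P$ is the orthogonal projection onto the span of $s$. This map is a contraction exactly when $|1-\omega|\le1$, and it is a reflection when $\omega=2$. Point SOR on $S^{\mathrm T}WSy=S^{\mathrm T}f$, with $S$ real and $x=Sy$, is relaxation along the columns of $S$.

A *stage* relaxes a set of mutually orthogonal columns, that is, a set of uncoupled unknowns, as in multicolour SOR. It costs at most one sweep.

Two index sets are *separated* if they are disjoint and no nonzero entry of $W$ joins them. Separated sets span orthogonal subspaces.

**Definition 1** An *anchoring with $m$ classes* consists of

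- a set $\mathcal A$ of mutually uncoupled indices, containing disjoint pairs $(\alpha_g,\beta_g)$ for $1\le g\le p$, where $p\geq1$;
- a map $b\mapsto g(b)$ from the complement of $\mathcal A$ onto $\{1,\dots,p\}$, for which we write $b'=\alpha_{g(b)}$ and $b''=\beta_{g(b)}$;
- a partition of this complement into possibly empty classes $\mathcal C_1,\dots,\mathcal C_m$, such that distinct members $b$ of one class have separated triples $\{b',b'',b\}$.

**Lemma 1** *If $n\ge4(d+1)^2$, then an anchoring with $m=12(d+1)^2$ classes and $w_{bb'}=w_{bb''}=0$ for all $b\notin\mathcal A$ can be chosen from the sparsity pattern.*

*Proof:* Greedy selection gives at least $n/(d+1)$ mutually uncoupled indices. Let $\mathcal A$ consist of $\lfloor n/(2d+2)\rfloor$ pairs of them. Each $b\notin\mathcal A$ is coupled to at most $d$ pairs, so at least $n/(4d+4)$ pairs are uncoupled from it. Assign these indices in turn, each to a least loaded pair uncoupled from it. No pair receives more than $4(d+1)$ indices. Unused pairs stay in $\mathcal A$ but are removed from the list of pairs.

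Every index lies in at most $4(d+1)$ triples. Thus at most $3(d+1)\cdot4(d+1)$ triples fail to be separated from a given one, itself included. Greedy colouring gives the classes. □

With this anchoring, let $S$ have the columns $e_a$ for $a\in\mathcal A$ and $s_b=e_{b'}+e_{b''}+e_b$ for $b\notin\mathcal A$. If $\mathcal A$ is listed first, then
$$S=\begin{pmatrix}I&Z\\0&I\end{pmatrix},\tag{4}$$
where $Z$ is a zero-one matrix with two ones in each column. An update (3) reads at most three rows of $W$, so $S^{\mathrm T}WS$ is never formed.

**Algorithm 1** Scheduled SOR method.

Step 1: Input $W$, $f$, $\kappa$, an initial vector $x$ and a tolerance. Form the anchoring of Lemma 1, and take the parameter $\omega$ and the list of stages from Theorem 2.

Step 2: If the residual is below the tolerance, stop.

Step 3: Run through the stages in order, applying (3) to each column of $S$ in the current stage.

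Step 4: Return to Step 2.

## THE PARAMETER AND ORDERING OF THE METHOD

We first construct a contracting product of simple rotations and a few projections, and then realize it by relaxations. We repeatedly use the fact that errors add when the factors in a product of contractions are replaced by other contractions.

We need two known results. For skew-adjoint $K_1,\dots,K_r$, a *symmetric pass* is a product
$$\Psi(s)=e^{sK_1/2}\cdots e^{sK_r/2}\,e^{sK_r/2}\cdots e^{sK_1/2}.$$

**Lemma 2 (Refs. 15, 16)** *Let $\sum\|K_i\|\le\Lambda$, where $\Lambda\ge1$. Let $0<\eta<1/2$, $q=\lceil\sqrt{\log(1/\eta)}\,\rceil$ and $|t|\le1$. Then $\exp(t\sum K_i)$ is within $\eta$ of a product of at most $340^q\Lambda^2$ passes $\Psi(s)$. The numbers $s$ lie in $[-1,1]$ and depend only on $t,\Lambda,\eta$.*

*Proof:* Suzuki's formula $\Psi_q(s)$ is a product of $5^{q-1}$ passes $\Psi(us)$ with universal coefficients $|u|\le1$. It agrees with $\exp(s\sum K_i)$ through order $s^{2q}$ [15]. Both Taylor series are majorized by that of $e^y$, where $y=5^q\Lambda|s|$. Their difference is therefore at most $y^{2q+1}$ when $y\le1$. For $\nu=\lceil25^q\Lambda^2e^q\rceil$, the error of $\Psi_q(t/\nu)^\nu$ is at most $e^{-2q^2}\le\eta$. □

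**Lemma 3 (Solovay–Kitaev, Ref. 17)** *Fix two rotations of $\mathbb R^3$ about distinct axes, through irrational multiples of $\pi$. For $0<\eta<1/2$, every rotation is within $\eta$ of a product of $O(\log^4(1/\eta))$ of these rotations and their inverses.*

The Solovay–Kitaev theorem gives this conclusion for any finite set generating a dense subgroup of $SU(2)$, and hence of $SO(3)$. Density holds here because the closure of the group contains two distinct circle subgroups.

The next lemma concerns a partial sum of the square wave. For an integer $L\ge1$, put
$$h(y)=2\sum_{l=1}^{L}\frac{\sin(2l-1)y}{2l-1}.$$

**Lemma 4** *For $0\le y\le1$ we have $0\le h(y)\le3$ and $y\,|\cos h(y)|\le4h(y)/L$.*

*Proof:* If $y\le1/L$, then $h'(y)=\sin(2Ly)/\sin y$ lies in $[0.9L,2L]$. Thus $0.9Ly\le h(y)\le2$, which suffices.

Let $1/L\le y\le1$. The infinite series has sum $\pi/2$, and $\sum_{l\le k}\sin(2l-1)y=\sin^2(ky)/\sin y$. Summation by parts gives
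$$|h(y)-\pi/2|\le\frac{2}{(2L+1)\sin y}\le\frac{1.2}{Ly}.$$
Hence $0.37\le h(y)\le3$ and $y|\cos h(y)|\le1.2/L\le4h(y)/L$. □

Now fix any anchoring with $m$ classes, and define
$$Q=I-\sum_{a\in\mathcal A}P_a,\quad R=2Q-I,\quad J_0=\sum_gJ_{\alpha_g\beta_g},\quad J_j=\sum_{b\in\mathcal C_j}J_{b'b}\quad(1\le j\le m).$$
The operators $Q$ and $R$ are the stage $\mathcal A$ with $\omega=1$ and $\omega=2$, respectively. Let $\mathcal L$ be the range of the orthogonal projection $Q$.

Let $V,V':\mathbb F^p\to\mathcal H$ send the $g$th standard basis vector to $e_{\alpha_g}$ and $e_{\beta_g}$, respectively. They are isometries for the Euclidean norm of $\mathbb F^p$. Their ranges are orthogonal to each other and to $\mathcal L$, and $J_0=VV'^*-V'V^*$. We have $\|J_0\|=1$, and separation gives $\|J_j\|\le2$.

For $X:\mathcal H\to\mathbb F^p$ with $X=XQ$, put
$$K(X)=VX-X^*V^*,\qquad K'(X)=V'X-X^*V'^* .$$
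Both are skew-adjoint with norm $\|X\|$. Write $|X|=(X^*X)^{1/2}$. An odd function is applied to $X$ through its singular values.

**Lemma 5** *Let $X=XQ$, $Y=YQ$, $\Theta=e^{\pi J_0/2}$ and $U=e^{K'(Y)}$. Then*
$$K(X)=\Theta K'(X)\Theta^{-1},\tag{5}$$
$$K(X\cos|Y|)=\tfrac12UK(X)U^{-1}+\tfrac12U^{-1}K(X)U,\tag{6}$$
$$K'(h(X))=\sum_{k\ \mathrm{odd},\ |k|<2L}\frac1k\,e^{kK(X)}J_0\,e^{-kK(X)}.\tag{7}$$

*Proof:* Since $\Theta V'=V$ and $\Theta Q=Q$, we have (5).

If $Xv=\sigma u$ and $X^*u=\sigma v$ with $\sigma>0$, then $K(X)v=\sigma Vu$ and $K(X)Vu=-\sigma v$. Hence, for real $s$,
$$\begin{aligned}e^{sK(X)}Q&=\cos(s|X|)Q+V\sin(sX),\\ e^{sK(X)}V&=V\cos(s|X^*|)-(\sin(sX))^*,\\ e^{sK(X)}V'&=V'.\end{aligned}\tag{8}$$
The same formulas hold for $K'$ with $V$ and $V'$ exchanged. They give $UV=V$ and $\frac12(U+U^{-1})Q=\cos(|Y|)Q$, which proves (6).

Finally,
$$e^{sK(X)}J_0e^{-sK(X)}=(e^{sK(X)}V)V'^*-V'(e^{sK(X)}V)^*.$$
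By (8), the part of this expression that is odd in $s$ equals $K'(\sin(sX))$. Summation gives (7). □

Identity (6) is the reason for using pairs of anchors. One anchor carries $X$ while the other is used to apply the filter $\cos|Y|$.

Call $X_1,\dots,X_m$ a *family* if $X_j=X_jQ$ and $\|X_j\|\le1$ for all $j$. Its *gap* is the minimum of $\sum_j\|X_jv\|$ over unit vectors $v\in\mathcal L$. We form a new family $X_1^+,\dots,X_m^+$ by setting, for $j=1,\dots,m$ in turn,
$$\widetilde X_j=X_jF_1\cdots F_{j-1},\qquad X_j^+=\tfrac13h(\widetilde X_j),\qquad F_j=\cos(3|X_j^+|).\tag{9}$$
The $F_j$ are contractions commuting with $Q$, so Lemma 4 shows that the result is again a family.

**Lemma 6** *If a family has gap $\mu$, then the family (9) has gap at least $\min\{1/6,\ L\mu/(72m)\}$.*

*Proof:* We have $F_j=\cos h(|\widetilde X_j|)$. Lemma 4 and the inequality $1-\cos y\le y$ for $y\ge0$ give, for all $u$,
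$$\|\widetilde X_jF_ju\|\le\frac{12}{L}\|X_j^+u\|,\qquad\|(I-F_j)u\|\le3\|X_j^+u\|.$$
Let $v\in\mathcal L$ be a unit vector with $\epsilon=\sum_j\|X_j^+v\|\le1/6$. Put $v_j=F_{j+1}\cdots F_mv$ for $0\le j\le m$. Telescoping gives
$$\|v_j-v\|\le3\sum_{l>j}\|X_l^+v\|.$$
Consequently $\|v_0\|\ge1/2$ and $\|X_j^+v_j\|\le3\epsilon$. Since $X_jv_0=\widetilde X_jF_jv_j$, we obtain $\|X_jv_0\|\le36\epsilon/L$. As $v_0\in\mathcal L$, it follows that $\mu/2\le36m\epsilon/L$. □

We call $R$ and the operators $e^{tJ_j}$, with $0\le j\le m$ and $|t|\le1$, *elementary factors*.

**Theorem 1** *For each $m$ there is a constant $C$ with the following property. For each $\kappa\ge3$ there is a list of at most $N_C(\kappa)$ elementary factors and at most $C$ factors $Q$, depending only on $m$ and $\kappa$, whose product has norm at most $1/4$. This holds for every real or complex $W$ satisfying the standing assumptions and every anchoring with $m$ classes.*

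*Proof:* The assumptions persist when $\kappa$ is increased. After enlarging $C$, we may therefore suppose that $\kappa$ is large. Implied constants depend only on $m$. Set
$$\ell=\lceil(\log\kappa)^{1/4}\rceil,\qquad L=\lceil72m\,\kappa^{1/(2\ell)}\rceil,\qquad\eta=\kappa^{-2}.$$

*The gap.* Define $Y_j:\mathcal H\to\mathbb F^p$ by $(Y_jv)_{g(b)}=\langle v,e_b\rangle$ for $b\in\mathcal C_j$, with all other components zero. Within a class the $g(b)$ are distinct and the $e_b$ are orthonormal, so $\|Y_j\|\le1$. Put $X_j^{(0)}=Y_jQ$. Since $J_j=VY_j-Y_j^*V^*$ and $RV=-V$,
$$K(X_j^{(0)})=\tfrac12J_j-\tfrac12RJ_jR.\tag{10}$$
By (2), this family has gap at least $\kappa^{-1/2}$. Let $X_j^{(i)}$ be the family obtained by $i$ applications of (9). By Lemma 6 and the choice of $L$, the family $X_j^{(\ell)}$ has gap at least $1/6$.

*The cost.* Say that a skew-adjoint $K$ has *cost* $c\ge1$ if, for each $|t|\le1$, a product of at most $c$ elementary factors lies within $c\eta$ of $e^{tK}$. Let $B_0$ be the bound of Lemma 2 for $\Lambda=2+\log(2L)$, and put
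$$B=100B_0=\exp\big(O(\sqrt{\log\kappa})\big).$$
For $\|X\|,\|Y\|\le1$, Lemma 2 gives three rules.

(a) $K(X_j^{(0)})$ has cost $B$. This follows from (10).

(b) If $K(X)$ and $K(Y)$ have cost $c$, then $K(X\cos(3|Y|))$ has cost $Bc$. Indeed, apply (6) with
$$U=e^{K'(3Y)}=\Theta^{-1}(e^{K(Y)})^3\Theta,\qquad\Theta=(e^{\pi J_0/4})^2.$$
A pass consists of four factors $U^{\pm1}e^{sK(X)/4}U^{\mp1}$, and so requires at most $60c$ elementary factors.

(c) If $K(X)$ has cost $c$, then $K(h(X)/3)$ has cost $BLc$. Indeed, divide (7) by 3 and order its terms by increasing $k$. Their norms sum to at most $\Lambda$. In a pass, neighbouring conjugating factors combine to $e^{\pm2K(X)}$ or $I$. A pass therefore consists of $4L$ elementary factors and at most $12L$ factors $e^{\pm K(X)}$. Now use (5).

We claim that $K(X_j^{(i)})$ has cost $(B^mL)^{i+j}$. For $i=0$ this follows from (a). By (9), $X_j^{(i+1)}$ is built from $X_j^{(i)}$ and $X_1^{(i+1)},\dots,X_{j-1}^{(i+1)}$. Inductively, each of these has cost $(B^mL)^{i+j}$. Using (b) $j-1$ times and (c) once multiplies this bound by at most $B^mL$, which proves the claim.

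The order in (9) is the same at every level, and this is why the final exponent is $\ell+m$ rather than $\ell m$. Each $K(X_j^{(\ell)})$ has cost
$$(B^mL)^{\ell+m}\le\sqrt\kappa\,(73m)^\ell L^mB^{m(\ell+m)}=\sqrt\kappa\,\exp\big(O((\log\kappa)^{3/4})\big).\tag{11}$$

*The contraction.* Write $X_j=X_j^{(\ell)}$. By (8),
$$D_j=Qe^{K(X_j)}Q=\cos(|X_j|)Q.$$
For a unit vector $u_0\in\mathcal L$, put $u_j=D_ju_{j-1}$ and $\sigma_j=\|\sin(|X_j|)u_{j-1}\|$. Then $\|u_m\|^2=1-\sum\sigma_j^2$. On $[0,1]$ we have $1-\cos y\le\sin y$ and $y\le2\sin y$. Hence
$$\|u_j-u_{j-1}\|\le\sigma_j,\qquad\|X_ju_0\|\le2\sigma_j+\sum_{l<j}\sigma_l .$$
The gap now gives $1/6\le2m\sum\sigma_l$, and so $\sum\sigma_l^2\ge1/(144m^3)$. It follows that
$$\big\|(D_m\cdots D_1)^{600m^3}\big\|\le1/8.$$

Replace each $e^{K(X_j)}$ by its elementary approximation. By (11), the total error is at most $\kappa^{-3/2+o(1)}\le1/8$. None of the choices in the resulting list involves $W$. □

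We record one observation about $J_0$. Choose one index $b$ for each pair and sort these indices by class. Then $J_0$ is a sum of $m$ commuting operators $\sum_{b\in\mathcal C}J_{b'b''}$, where each $\mathcal C$ lies within one class. Thus every $e^{tJ_j}$ is a product of at most $m$ *parallel rotations*, by which we mean operators
$$\exp\Big(t\sum_{b\in\mathcal C}J_{b'b}\Big)\quad\text{or}\quad\exp\Big(t\sum_{b\in\mathcal C}J_{b'b''}\Big),\tag{12}$$
with $\mathcal C$ contained in one class and $|t|\le1$.

**Theorem 2** *For each $d$ there is a constant $C$ with the following property. Let $W$ be real and satisfy the standing assumptions, let $n\ge4(d+1)^2$, and let $S$ be given by (4). There are a parameter $\omega\in(1,2)$ and a list of at most $N_C(\kappa)$ stages such that, after $k$ cycles of Algorithm 1,*
$$\|x^k-W^{-1}f\|\le2^{-k}\|x^0-W^{-1}f\|$$
*for all $f$ and $x^0$. The parameter depends only on $d$ and $\kappa$. The list depends only on these and the sparsity pattern. No relaxation increases the energy norm of the error.*

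*Proof:* Again we may take $\kappa$ large. By Lemma 1, the vectors $e_{b'},e_{b''},e_b$ are orthonormal. In this basis, relaxations with $\omega=2$ along $e_{b'},e_{b''},s_b$ are the reflections $\rho_1,\rho_2,\rho_3$ along
$$(1,0,0),\qquad(0,1,0),\qquad(1,1,1).$$
The rotations $\rho_1\rho_3$ and $\rho_2\rho_3$ have distinct axes, and their common angle $\phi$ satisfies $2\cos\phi=-2/3$. This number is not an algebraic integer, so $\phi/\pi$ is irrational and Lemma 3 applies.

Within a class the triples span mutually orthogonal subspaces, and (12) acts as the same rotation on each triple in $\mathcal C$. Running the same word of reflections on all these triples approximates (12) within $\kappa^{-2}$ in $O(\log^4\kappa)$ stages.

Substitute these words into Theorem 1. The total error is again $\kappa^{-3/2+o(1)}$. We obtain a product of norm at most $3/8$, consisting of at most $N_1=N_{C_1}(\kappa)$ stages with $\omega=2$ and at most $C_1$ factors $Q$. Here $C_1\ge1$ depends only on $d$.

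Set $\delta=1/(16N_1)$ and $\omega=2-\delta$. Using this parameter in the reflection stages changes the product by at most $1/16$. Replace each $Q$ by $r=\lceil\delta^{-1}\log(16C_1)\rceil$ repetitions of the stage $\mathcal A$. These give
$$Q+(1-\omega)^r(I-Q),$$
which is within $1/(16C_1)$ of $Q$. The final product has norm at most $1/2$ and consists of $O(N_1)$ stages. □

**Remark 1** The exponent $1/2$ in Theorem 2 cannot be lowered. Let $W_0$ be half the Laplacian of a cycle, let $W_s=(1-s)W_0+sI$, and let $v$ be a null vector of $W_0$ with $v^{\mathrm T}v=1$. For a fixed list of $N$ stages, the iteration matrix $M_s$ is a polynomial in $s$ of degree at most $N$. Since $v$ is an eigenvector of $W_s$, the polynomial $\psi(s)=v^{\mathrm T}M_sv$ satisfies $\psi(0)=1$ and $|\psi|\le1$ on $[0,1]$. Halving the error requires $|\psi(2/\kappa)|\le1/2$. Markov's inequality $|\psi'|\le2N^2$ then gives $N\ge\sqrt{\kappa/8}$.

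## VARIANTS WITHOUT PRECONDITIONING

The matrix $S$ was used only to produce the rotations (12). We now obtain them from the couplings already present in $W$.

**Lemma 7 (Haxell, Ref. 18)** *Given disjoint sets of at least $2d$ vertices in a graph of maximum degree at most $d$, there is an independent set containing one vertex from each.*

**Theorem 3** *Let $W$ satisfy the standing assumptions. Let $\Gamma$ be a subgraph of the graph of $W$, on all $n$ vertices, whose connected components have at least $4d$ vertices each. In either of the following cases, some list of at most $N_C(\kappa)$ stages of point relaxations on (1) itself reduces the energy norm of every error by a factor of at least 2.*

*(i) $W$ is real or complex, and $|w_{ab}|\ge\gamma>0$ on the edges of $\Gamma$. Here $C=C(d,\gamma)$. The parameters are complex, may depend on $W$ and vary between relaxations, and satisfy $|1-\omega|\le1$.*

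*(ii) $W$ is real with entries in a fixed finite set $\mathcal E$, and $\pi^{-1}\arccos w_{ab}$ is irrational on the edges of $\Gamma$. Here $C=C(d,\mathcal E)$, and all relaxations use one parameter $\omega\in(1,2)$.*

*Proof:* Take $\kappa$ large. Choose a maximal collection of disjoint $\Gamma$-connected sets of exactly $4d$ vertices. Each connected piece left over has fewer than $4d$ vertices and is joined in $\Gamma$ to a chosen set. Attach it to one such set. This partitions the indices into $\Gamma$-connected *groups* of at most $20d^3$ vertices.

Split each originally chosen set into two halves, and apply Lemma 7 in the graph of $W$. We obtain a pair in each group, and the union $\mathcal A$ of these pairs is uncoupled. Assign every other index to the pair of its group. Greedy colouring gives classes in which distinct members have separated groups, and the number of classes depends only on $d$. Theorem 1 applies to this anchoring.

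Relaxations in separated groups act on orthogonal subspaces. They can run simultaneously, and the resulting error is the largest of the individual errors. By (12), it suffices to approximate $e^{tJ_{ac}}$ within $2\kappa^{-2}$, for $a,c$ in one group and $|t|\le1$, using $\exp(O(\sqrt{\log\kappa}))$ relaxations in that group. Below, $b$ is the vertex after $a$ on a shortest $\Gamma$-path from $a$ to $c$ inside the group. "Bounded" means bounded in terms of $d$ and $\gamma$ or $\mathcal E$.

Case (i): Put $\zeta=e^{2\pi i/3}$ and $U=I+(\zeta-1)P_a$. Then
$$\frac13\sum_{k=0}^2\zeta^{-k}U^kE_{bc}U^{-k}=P_aE_{bc}(I-P_a)=w_{ab}(E_{ac}-w_{ca}P_a).$$
Starting from $E_{cc}=P_c$, induction along the path gives
$$E_{ac}=\sum_lz_l\,U_lP_{b_l}U_l^{-1}.$$
The number of terms and the coefficients $z_l$ are bounded. Each $U_l$ is a product of boundedly many relaxations in the group with $|1-\omega|=1$, and is therefore unitary. Subtracting the adjoint, we obtain
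$$J_{ac}=\sum_l2i\,(\operatorname{Im}z_l)\,U_lP_{b_l}U_l^{-1}.$$
The exponential of a real multiple of one term is $U_le^{i\phi P_{b_l}}U_l^{-1}$ with $\phi$ real. Its middle factor is a relaxation with $\omega=1-e^{i\phi}$. Lemma 2 gives the required approximation.

Case (ii): Put $R_a=I-2P_a$. Each $\Gamma$-edge in a group meets another $\Gamma$-edge in that group. On the three-dimensional span of their vertices, the two edges give products of reflections satisfying the hypothesis of Lemma 3. Only finitely many Gram matrices occur. Hence, for each such edge $ab$, the rotation $e^{sJ_{ab}}$ is within $\kappa^{-3}$ of a product of $O(\log^4\kappa)$ reflections.

Direct multiplication gives
$$w_{ab}J_{ac}=\tfrac12\,(J_{bc}-R_aJ_{bc}R_a)+w_{ac}J_{ab}.$$
The entries on $\Gamma$ are nonzero elements of $\mathcal E$, so they are bounded away from zero. By induction along the path, $J_{ac}$ is a bounded real combination of boundedly many edge operators, each conjugated by a bounded word of reflections. Apply Lemma 2 with $\eta=\kappa^{-2}$, and then approximate the edge rotations. Finally, pass to one parameter $\omega<2$ as in the proof of Theorem 2. □

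## EXAMPLES

The constants above are too large for a useful numerical test, so both examples are analytical.

**Example 1** Consider the 13-point biharmonic stencil, with weights $20,-8,2,1$, on a $k\times k$ grid with zero exterior values and $k\ge7$. Its matrix has condition number $O(k^4)$. It is not a Stieltjes matrix, and it has no consistent ordering because its graph contains triangles. After scaling, $d=12$ and the entries on grid edges equal $-2/5$. Since $-4/5$ is not an algebraic integer, Theorem 3(ii) applies. Unpreconditioned point SOR with a constant $\omega\in(1,2)$ and a suitable ordering therefore halves the error in at most $k^{2+o(1)}$ stages.

**Example 2** Let $\kappa\ge6$, and choose $\theta\in(0,\pi/4]$ with $\sin^2\theta=3/\kappa$. Take a connected cubic graph with $n$ edges and girth greater than $\kappa$ [19], and orient its edges. Work in the Euclidean space with an orthonormal basis vector $\delta_y$ for each vertex $y$ and $\delta_a$ for each edge $a$. If $a$ runs from $a^-$ to $a^+$, put
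$$u_a=(\delta_{a^+}-\delta_{a^-})/\sqrt2,\qquad\varphi_a=\cos\theta\,u_a+\sin\theta\,\delta_a.$$
Let $W$ be the Gram matrix of the $\varphi_a$. Its spectrum lies in $[3/\kappa,3]$, and it satisfies Theorem 3(i) with $d=4$ and $\gamma=1/4$. Nevertheless, real parameters give almost no acceleration.

**Proposition 1** *For this $W$, any fixed list of stages of point relaxations with parameters in $[0,2]$ that halves every error has length $\Omega(\kappa/\log\kappa)$.*

*Proof:* Identify $\mathcal H$ with the span of the $\varphi_a$, and extend all relaxations by the identity. Let $M$ be a product of $N\le\kappa$ stages, and let $\Pi$ be the projection onto the edge coordinates. We show that
$$\operatorname{tr}\Pi(I-M)\le2\theta^2nN(1+\lceil\log_2N\rceil).\tag{13}$$
Each relaxation is a convex combination of the identity and a reflection. It is therefore enough to treat stages of reflections, each indexed by a matching.

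The reflection along $\varphi_a$ is $e^{2\theta G_a}\tau_a$, where $G_a=\delta_au_a^{\mathrm T}-u_a\delta_a^{\mathrm T}$ and $\tau_a$ exchanges the two ends of $a$. Moving the transpositions to the left gives
$$M=\tau\,e^{2\theta H_N}\cdots e^{2\theta H_1},\qquad\Pi\tau=\Pi.$$
Each $H_k$ is skew-symmetric and couples vertex coordinates only to edge coordinates. Place a token at each vertex $y$, and move the tokens by the transpositions. Then $H_k\delta_y=\pm\delta_a/\sqrt2$ if the token from $y$ crosses $a$ in stage $k$, with the sign given by its direction. Otherwise $H_k\delta_y=0$.

Every token walks within a tree, so over an interval $\mathcal I$ of stages its signed crossing numbers are $0$ or $\pm1$. This is the cancellation behind Haagerup's construction [20]. For $H_{\mathcal I}=\sum_{k\in\mathcal I}H_k$, it gives $\|H_{\mathcal I}\|_F^2\le n|\mathcal I|$ in the Frobenius norm.

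For skew-symmetric $G$ and $H$, Duhamel's formula gives the trace-norm bound
$$\|e^Ge^H-e^{G+H}\|_1\le\tfrac12\|GH-HG\|_1\le\|G\|_F\|H\|_F.$$
Put $H=\sum_kH_k$ and bisect the interval of stages repeatedly. Each level of bisection contributes at most $2\theta^2nN$, so
$$\|\tau^{-1}M-e^{2\theta H}\|_1\le2\theta^2nN\lceil\log_2N\rceil.$$
Also $\operatorname{tr}\Pi(I-e^{2\theta H})\le\operatorname{tr}(I-e^{2\theta H})\le2\theta^2nN$. This proves (13).

The vectors $z=\sum z_a\delta_a$ with $\sum z_au_a=0$ form a subspace of $\mathcal H$ of dimension at least $n/3$. If $M$ halves every error, then $z^{\mathrm T}(I-M)z\ge\|z\|^2/2$ on this subspace. The same form is nonnegative everywhere, because $M$ is a contraction. Thus the left side of (13) is at least $n/6$. Since $\theta^2=O(1/\kappa)$, the result follows. □

Hence $S$ cannot be omitted from Theorem 2, and the complex parameters in Theorem 3(i) cannot be replaced by real ones from the same disc.

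## CONCLUSIONS

For real positive definite systems with a bounded number of nonzeros per row, a zero-one change of variables and a predetermined ordering give point SOR the cost $\kappa^{1/2+o(1)}$ sweeps per halving of the error. The bound is uniform in the order $n\ge4(d+1)^2$. The method uses one parameter in $(1,2)$, updates only the iterate, and never increases the energy norm of the error. Under the assumptions of Theorem 3, the change of variables is unnecessary.

The orderings repeat unknowns many times and are not practical in their present form. We do not know whether the factor $\exp(C(\log\kappa)^{3/4})$ can be removed, or whether Theorem 3(i) holds without its connectivity assumption.
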